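\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Estimation of weights and frequencies in finite mixtures of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A device applies one of $M$ known quantum channels, chosen afresh and in secret at every use. We ask how well $N$ uses reveal the number of times that each channel occurred. For a flat prior, this counting error fixes exactly what the secrecy of the labels costs in the estimation of the weights. We determine the minimax counting error for arbitrary channels and every $N$, up to constants that depend only on $M$, in terms of convex programs on a single use. Parallel strategies attain it, and neither feedback nor indefinite causal order improves its order. Channels that cannot be told apart in one use can still be counted far below shot noise: for almost all $M\le d$ unitaries in dimension $d\ge3$, the mean square error of the counts stays bounded as $N$ grows. In general the error either vanishes or grows as $N^\alpha$, and the possible values of $\alpha$ are exactly $1$, $2$ and the rational numbers in $[0,2/3]$. A linear condition on the Kraus operators decides whether $\alpha<1$, that is, whether the weights can asymptotically be estimated as well as those of orthogonal states.
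\end{abstract}

\maketitle

\section{Introduction}

Imagine a noisy gate, or a transmission line, that applies one of $M$ known quantum channels $\cE_1,\dots,\cE_M$ each time it is used. The label $r$ of the channel is drawn independently at every use and is never disclosed, so the device is described by
\be
\cE_\bl=\sum_{r=1}^M\lambda_r\cE_r .
\ee
After $N$ uses we would like to know the weights $\bl$. We may also ask what happened in this particular run, namely for the vector $\bk$ whose entry $k_r$ is the number of times that $\cE_r$ acted.

Statisticians regard a finite mixture as a sample whose labels have been lost~\cite{MP}. When the components overlap, this loss costs a fixed fraction of the information in every observation. De Vicente, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{source} introduced the corresponding problem for known quantum states. For a flat prior and orthogonal states, whose labels can be read, they obtained the mean square error (MSE)
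\be\label{orth}
E_N^\perp=\frac{M-1}{(M+1)(M+N)} ,
\ee
and they computed the penalty for overlap in several models. They proposed to treat channels by feeding them one half of a maximally entangled state, and asked whether collective measurements are needed in general.

In this paper we treat channel mixtures without fixing the probe. The answer is quite unlike that for states. The penalty for overlap can disappear: although no individual label can be read, the totals $k_r$ can be measured with an error far smaller than their statistical spread, and often with an error that does not grow with $N$. We find the order of the optimal counting error for all channels and all $N$ [Eqs.~(\ref{main}) and~(\ref{full})]. We list the growth laws that it can obey [Eq.~(\ref{spectrum})], and characterize the mixtures that attain~(\ref{orth}) asymptotically [Eq.~(\ref{crit})]. Whenever the components overlap, attaining~(\ref{orth}) requires coherence between different uses.

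Channel estimation has mostly been studied through the Fisher information. Maximally entangled probes are optimal for Pauli channels~\cite{FI}, whose components they make orthogonal. Simulating a channel from its labels shows that~(\ref{orth}) cannot be beaten~\cite{Ji,DKG}. The closest general result to ours is that of Zhou and Jiang~\cite{ZJ}, who found the leading term of the optimal Fisher information for any one-parameter family. It is not improved by adaptivity or by indefinite causal order~\cite{ZJ,KGAD,WLP}. Their formula for qubit dephasing, applied to a mixture of two rotations, already gives the binomial information $1/[\lambda(1-\lambda)]$ per use. Hayashi~\cite{Hay} has studied the related question of attaining the right logarithmic derivative bound. Thus, for $M=2$, the disappearance of the penalty at leading order can be read from known one-parameter theory. That theory does not give the size of what remains, which is our subject. Corrections of order $N^{-3/2}$ and $N^{-2}$ have been derived for phase estimation under particular kinds of noise~\cite{KCD}. For several parameters there are conic programs over $N$-use strategies~\cite{HO}, whose size grows with $N$, and Tu and Jiang~\cite{TJ} have analyzed the Fisher information available about the weights of known unitaries. Counting also differs from the perfect discrimination of unitaries~\cite{Acin} and from quantum speedups with non-identical oracles~\cite{Hu}, both of which call each unknown operation repeatedly. Here each label acts once.

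Section~\ref{sec2} sets up the problem and solves it, up to constants, for any number of uses. Section~\ref{sec3} derives the asymptotic laws. Section~\ref{sec4} shows that two components already realize all of them, and Section~\ref{sec5} contains the conclusions. The longer calculations are given in four appendixes.

\section{Estimation of weights and frequencies in channel mixtures}\label{sec2}

\subsection{General framework}

The $M\ge2$ components map a system $\mathsf A$ to a system $\mathsf B$, both of finite dimension. Mixtures of states are the case $\dim\mathsf A=1$. We describe a strategy by positive operators $\Theta_\chi$, one for each outcome $\chi$. If maps $\cF_i$ with Choi operators $\hat\cF_i$ occupy the $N$ uses, the outcome has probability
\be
p_\chi[\cF_1,\dots,\cF_N]=\tr\Theta_\chi(\hat\cF_1\otimes\dots\otimes\hat\cF_N).
\ee
We only require that these numbers add up to one whenever the $\cF_i$ are channels (sums over continuous outcomes stand for integrals). This covers all circuits with quantum memory and feedback~\cite{CDP}, as well as processes without a definite causal order~\cite{OCB}. A strategy is {\em parallel} if it prepares a joint state of all the inputs and an ancilla, and measures at the end. If $\cF$ is completely positive and $\tr\cF(\rho)\le c$ for all states $\rho$, then $\cF/c$ can be completed to a channel by adding a completely positive map. Hence every strategy obeys
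\be\label{norm}
\sum_\chi p_\chi[\cF,\dots,\cF]\le c^N .
\ee

Let $E_N$ and $D_N$ be the infima, over all strategies and estimators, of the errors $\langle|\bl-\bl_\chi|^2\rangle$ and $\langle|\bk-\bk_\chi|^2\rangle$ under the flat prior. Given the labels, $\bl$ is independent of $\chi$ and $\lambda_r$ has mean $(k_r+1)/(N+M)$. The average variance about this mean is~(\ref{orth}). We therefore have the exact relation
\be\label{exact}
E_N=E_N^\perp+\frac{D_N}{(N+M)^2}.
\ee
We also consider labels chosen by an adversary. We write $D^{\max}_N$ for the optimal MSE of the counts in the worst case over strings $r_1,\dots,r_N$, and $D_N^\parallel$ for the same quantity restricted to parallel strategies. Clearly $D_N\le D_N^{\max}\le D_N^\parallel$.

We will need the fidelity $F(G,H)=\|\sqrt G\sqrt H\|_1$ and the Bures distance $b$, given by $b^2(G,H)=\tr G+\tr H-2F(G,H)$. The following facts are standard~\cite{Wat}. By Uhlmann's theorem, $b$ is the least distance between purifications. Its square is jointly convex and additive over direct sums, and $\|G-H\|_1\le2b(G,H)$ for states. Finally, Alberti's formula reads
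\be\label{alberti}
2F(G,H)=\inf_{Y>0}\left(\tr GY^{-1}+\tr HY\right).
\ee

As in approximate error correction~\cite{BO}, it is useful to look at the environment. Choose Stinespring isometries $V_r:\mathsf A\to\mathsf B\otimes\mathsf E_r$ for the components. Let $\mathsf E=\bigoplus_r\mathsf E_r$, let $P_r$ project onto $\mathsf E_r$, and put
\be
V_\bl=\sum_r\sqrt{\lambda_r}\,V_r,\qquad
\cC_\bl(X)=\tr_{\mathsf B}V_\bl XV_\bl^\dagger,\qquad
Z_t=\sum_re^{it_r}P_r\quad(t\in\mathbb R^M).
\ee
The environment thus holds the label in superposition, and $Z_t$ shifts the phases conjugate to it. The central quantity of this paper measures how well such shifts can be imitated by changing the input. With $J=3^M$, it is
\be\label{delta}
\delta_\bl(q)=\min_G\frac1J\sum_{s\in\{-1,0,1\}^M}\ \min_{\rho_s}\ b^2\!\left(Z_{qs}GZ_{qs}^\dagger,\ \cC_\bl(\rho_s)\right),
\ee
where $G$ is a state of $\mathsf E$ and the $\rho_s$ are states of $\mathsf A$. This is a semidefinite program that involves a single use. We drop the subscript from $V_\bl$, $\cC_\bl$ and $\delta_\bl$ when all weights equal $1/M$. Since $\|Z_{qs}-\openone\|\le q$, we always have $\delta(q)\le q^2$.

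Our main result is the following. {\em For any $M$ channels and any $N\ge1$,}
\be\label{main}
c_M\Phi_N\le\min\{N,1+D_N\}\le\min\{N,1+D_N^\parallel\}\le C_M\Phi_N,
\qquad
\Phi_N=\inf_{0<q\le1}\frac{1+N\delta(q)}{q^2}.
\ee
Here and below, $c_M$ and $C_M$ are positive constants that depend only on $M$ and may change from line to line. In particular, they do not depend on the dimensions or on how similar the channels are. The cap at the shot-noise level $N$ is removed, for the worst-case errors, in Sec.~\ref{weak}.

In the next two subsections we prove, for $0<q\le1$, that
\begin{align}
N\delta(q)&\le C_M &&\text{if } q\le c_M/\sqrt{1+D_N},\label{L}\\
D_N^\parallel&\le C_M\,[1+N\delta(q)]/q^2 &&\text{if } \delta(q)\le c_Mq^2.\label{U}
\end{align}
These two bounds imply~(\ref{main}). Indeed, (\ref{L}) gives $\Phi_N\le C_M(1+D_N)$, and the choice $q=N^{-1/2}$ gives $\Phi_N\le2N$. In the other direction, any $q$ that violates the proviso in~(\ref{U}) has $[1+N\delta(q)]/q^2\ge c_MN$.

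\subsection{A bound for arbitrary strategies}

Take a strategy whose average counting error is at most $1+D_N$. The flat prior gives probability $2^{1-M}$ to the region where all $\lambda_r\ge1/(2M)$. At some $\bl$ in this region, which we now fix, the error is therefore at most $D=2^{M-1}(1+D_N)$.

It is enough to bound $\delta_\bl$. The operator $\Gamma=\sum_r(M\lambda_r)^{-1/2}P_r$ commutes with $Z_t$ and satisfies $\Gamma\cC_\bl(\rho)\Gamma=\cC(\rho)$. It stretches Bures distances by at most $\sqrt2$, and normalizing $\Gamma G\Gamma$ at most doubles its distance to any state. Hence $\delta(q)\le8\delta_\bl(q)$.

Contracting $\Theta_\chi$ with $N$ copies of the Choi operator of the isometry $V_\bl$ leaves a positive operator $\Omega_\chi$ on $\mathsf E^{\otimes N}$. It satisfies
\be
\tr\Omega_\chi(Y_1\otimes\dots\otimes Y_N)=p_\chi[\cF_{Y_1},\dots,\cF_{Y_N}],\qquad
\cF_Y(\rho)=\tr_{\mathsf E}YV_\bl\rho V_\bl^\dagger .
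\ee
The choice $Y_i=P_{r_i}$ gives the joint probability of the labels and the outcome. By~(\ref{norm}), the state $\Omega=\sum_\chi\Omega_\chi$ obeys
\be\label{prod}
\tr\Omega\,Y^{\otimes N}\le\Big[\max_\rho\tr\cC_\bl(\rho)Y\Big]^N\qquad(Y\ge0).
\ee

Accurate counting makes $\Omega$ nearly invariant under small phase shifts. To see this, let $S_\chi=e^{-it\cdot\bk_\chi}Z_t^{\otimes N}$. We have
$\|\Omega_\chi-S_\chi^\dagger\Omega_\chi S_\chi\|_1\le2\|(S_\chi-\openone)\Omega_\chi^{1/2}\|_2\|\Omega_\chi^{1/2}\|_2$.
Summing over $\chi$ and using the Cauchy--Schwarz inequality, we find
\be\label{inv}
\tfrac12\big\|\Omega-Z_t^{\dagger\otimes N}\Omega Z_t^{\otimes N}\big\|_1
\le\big\langle|e^{it\cdot(\bk-\bk_\chi)}-1|^2\big\rangle^{1/2}\le|t|\sqrt D .
\ee
From now on let $q\le1/(4J\sqrt{MD})$, so that~(\ref{inv}) is at most $1/(4J)$ for every $t=qs$.

We next turn $\delta_\bl(q)$, which we may assume positive, into a measurement on the environment. The step is modeled on tests between two convex sets of states~\cite{BHLP}, but here $J$ sets must be handled together. By~(\ref{alberti}),
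\be
2-\delta_\bl(q)=\max_{G,\{\rho_s\}}\ \inf_{\{Y_s>0\}}\ \frac1J\sum_s\left[\tr GY_s^{-1}+\tr\cC_\bl(\rho_s)Z_{qs}Y_sZ_{qs}^\dagger\right].
\ee
The expression is affine in the states, which range over a compact convex set, and convex in the $Y_s$. The minimax theorem~\cite{Sion} then provides operators $Y_s>0$ such that
\be\label{dual}
c_*+\frac1J\sum_sc_s\le2-\frac{\delta_\bl(q)}2,\qquad
c_*=\Big\|\frac1J\sum_sY_s^{-1}\Big\|,\qquad
c_s=\max_\rho\tr\cC_\bl(\rho)Z_{qs}Y_sZ_{qs}^\dagger .
\ee
On the $i$th copy of $\mathsf E$, draw $s^{(i)}$ uniformly and independently, and measure $Y_{s^{(i)}}$. Call the result $y_i$ and define
\be
\Pi_s=\prod_{i:\,s^{(i)}=s}y_i,\qquad \Pi_*=\prod_iy_i^{-1},\qquad\text{so that}\qquad\Pi_*\prod_s\Pi_s=1 .
\ee
In any state, the mean of $\Pi_*$ is at most $c_*^N\le e^{N(c_*-1)}$. The mean of $\Pi_s$ is that of the operator $[\openone+(Y_s-\openone)/J]^{\otimes N}$. By~(\ref{prod}), it is at most $e^{N(c_s-1)/J}$ in the state $Z_{qs}^{\dagger\otimes N}\Omega Z_{qs}^{\otimes N}$. Markov's inequality and~(\ref{inv}) now give, in the single state $\Omega$,
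\be
\Pr\big[\Pi_*>4e^{N(c_*-1)}\big]\le\frac14,\qquad
\Pr\big[\Pi_s>4Je^{N(c_s-1)/J}\big]\le\frac1{2J}.
\ee
With positive probability none of these $J+1$ events occurs. Multiplying the thresholds and using~(\ref{dual}), we obtain
\be
1\le4(4J)^J\,e^{-N\delta_\bl(q)/2},
\ee
which proves~(\ref{L}).

\subsection{Attaining the bound}\label{pointer}

The optimal strategy lets every use kick a common pointer. Suppose that for $t$ in a cube of half-width $\ell$ in $\mathbb R^n$ we have a probe $\Psi(t)$, on $\mathsf A$ and an ancilla, and an isometry $R(t)$, acting on $\mathsf B$ and that ancilla. Suppose that both are smooth in $t$ and that
\be\label{family}
R(t)V_r\Psi(t)=e^{it\cdot f_r}\varphi_r(t),\qquad
\|\partial_j\varphi_r\|\le\nu,\qquad|\langle\varphi_r|\partial_j\varphi_r\rangle|\le\nu'
\ee
for some vectors $f_r\in\mathbb R^n$. Taking the cube centered at the origin, we give the pointer the wave function $h(t)=\prod_j\ell^{-1/2}\cos(\pi t_j/2\ell)$, familiar from phase estimation~\cite{SP}. We prepare $\int dt\,h(t)\ket t\Psi(t)^{\otimes N}$, send the $N$ inputs through the device, apply $R(t)^{\otimes N}$ controlled on $t$, and measure the momentum $-i\nabla_t$.

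For a given string of labels, the final wave function, including the environments, is $h(t)e^{it\cdot f}\Xi(t)$, where $f=\sum_if_{r_i}$ and $\Xi=\bigotimes_i\varphi_{r_i}$. Since $\Xi$ is a unit vector, the mean square deviation of the momentum from $f$ is
\be\label{ptr}
\sum_{j=1}^n\int dt\left[(\partial_jh)^2+h^2\|\partial_j\Xi\|^2\right]\le n\left(\frac{\pi^2}{4\ell^2}+N\nu^2+N^2\nu'^2\right).
\ee
The last two terms bound the diagonal and the cross terms in the product rule for $\partial_j\Xi$.

For counting we take $n=M$ and let $f_r$ be the $r$th unit vector, so that $f=\bk$. A solution of~(\ref{delta}) supplies suitable probes only at the $J$ points $t=qs$. In Appendix~\ref{appA} we interpolate between them and remove the bias, assuming $\delta(q)\le c_Mq^2$. The result is a family~(\ref{family}) for which each of the three terms in~(\ref{ptr}) is at most $C_M[1+N\delta(q)]/q^2$. This proves~(\ref{U}).

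As an example, let the components be unitaries $U_r$ in dimension $d$. Then $\mathsf E=\mathbb C^M$ and $\cC(X)_{rr'}=\tr(U_{r'}^\dagger U_rX)/M$. Assume that
\be\label{indep}
\openone\ \text{ and the operators }\ U_{r'}^\dagger U_r\ (r\ne r')\ \text{ are linearly independent.}
\ee
In this case $\cC$ maps the traceless Hermitian operators onto the Hermitian matrices with zero diagonal. Conjugation by $Z_t$ leaves the diagonal of $G=\cC(\openone/d)$ unchanged, so a small shift is reproduced exactly by a state near $\openone/d$. Hence $\delta(q_0)=0$ for some $q_0>0$, and
\be\label{bounded}
D_N^\parallel\le C_M/q_0^2\quad\text{for all }N,\qquad E_N=E_N^\perp+O(N^{-2}).
\ee
Appendix~\ref{appB} shows that {\em (\ref{indep}), and hence~(\ref{bounded}), holds for almost every choice of $M\le d$ unitaries when $d\ge3$.} This includes unitaries arbitrarily close to the identity, whose individual labels are almost invisible. The frequencies $k_r/N$ are nevertheless measured with a precision of order $1/N$.

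The effect degrades gradually with noise. Replace each component by $(1-p)\cE_r+p\cF_r$, with known channels $\cF_r$. The dilations move by at most $\sqrt{2p}$, so $\delta(q_0)\le2p$. For small $p$, Eq.~(\ref{U}) gives $D_N^\parallel\le C_M(1+Np)/q_0^2$.

\subsection{Weakly identifiable mixtures}\label{weak}

Equation~(\ref{main}) does not resolve errors above shot noise. These arise when distant weights give nearly the same channel, and they are governed by a second single-use quantity. Let
\be\label{kappa}
\kappa(\bl,\bmu)=\sup_{\psi,\psi'}\left[\,|\langle\psi|\psi'\rangle|-F\big(\cE_\bl(\psi),\cE_\bmu(\psi')\big)\right],
\ee
where $\psi,\psi'$ are pure states of $\mathsf A$ and any finite ancilla. This is the largest drop in fidelity that one use can cause. Quantities of this kind are known to limit channel discrimination~\cite{YF,WBHK}. For a real vector $\ba$, define
\be\label{omega}
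\omega_N(\ba)=\max\left\{\ba\cdot(\bmu-\bl):\ \kappa(\bl,\bmu)\le1/(100N)\right\}.
\ee
Since $\kappa$ is jointly convex, this is again a convex program. In Appendix~\ref{appC} we prove that {\em the minimax MSE $E_N^{\max}(\ba)$ for estimating $\ba\cdot\bl$ satisfies}
\be\label{DL}
\tfrac18\,\omega_N(\ba)^2\le E_N^{\max}(\ba)\le C\,\omega_N(\ba)^2 ,
\ee
{\em where $C$ is a numerical constant and the upper bound is attained by a parallel strategy.} This is a channel counterpart of the classical theorems of Donoho and Liu~\cite{DL} and of Juditsky and Nemirovski~\cite{JN}. The strategy does a little more: on any string of at most $N$ labels, it estimates $\sum_ia_{r_i}$ with MSE at most $CN^2\omega_N(\ba)^2$.

Let $\omega_N$ be the largest value of $\omega_N(\ba)$ over the $M$ coordinate vectors. The same appendix shows that $\omega_N\ge1/(40\sqrt N)$. Assign each use at random to one of $M$ groups, estimate the number of labels $r$ in the $r$th group, and multiply by $M$. The random assignment adds at most $MN$ to the variance, so $N+D_N^\parallel\le C_MN^2\omega_N^2$. Conversely, $\bk_\chi/N$ estimates $\bl$, so~(\ref{DL}) gives $2(N+D_N^{\max})\ge N^2\omega_N^2/8$. We now know both the smaller and the larger of the two numbers $N$ and $1+D_N^{\max}$, up to constants. Their product yields, {\em for any $M$ channels and any $N$,}
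\be\label{full}
c_M\,N\omega_N^2\Phi_N\le1+D_N^{\max}\le1+D_N^\parallel\le C_M\,N\omega_N^2\Phi_N .
\ee
No identifiability assumption has been made.

\section{Estimation of frequencies in the asymptotic limit}\label{sec3}

We now fix the components and let $N$ grow. Constants may depend on the components from here on, and $\asymp$ denotes equality up to such factors. If a single use can identify the label with certainty, all the counting errors vanish. Otherwise we say that the components {\em overlap}. We will show that {\em for overlapping components there is an exponent $\alpha$ such that}
\be\label{spectrum}
D_N\asymp D_N^\parallel\asymp N^\alpha,\qquad E_N-E_N^\perp\asymp N^{\alpha-2},\qquad
\alpha\in\big(\mathbb Q\cap[0,\tfrac23]\big)\cup\{1,2\},
\ee
{\em and that every value in this set occurs.} The second relation follows from the first by~(\ref{exact}).

\subsection{Power laws}

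We use two facts from real algebraic geometry~\cite{BCR}. Minimizing a semialgebraic function over a semialgebraic set gives a semialgebraic function of the remaining variables. A semialgebraic function of $x>0$ either vanishes for all small $x$ or is asymptotic to $cx^\beta$ as $x\to0$, with $c\ne0$ and $\beta$ rational. The fidelity is semialgebraic and $Z_{qs}$ is rational in $x=\tan(q/2)$. Therefore, either $\delta(q)=0$ for all small $q$, in which case we write $\beta=\infty$, or
\be
\delta(q)\asymp q^\beta\quad(q\to0),\qquad\beta\in\mathbb Q,\quad\beta\ge2 .
\ee

For finite $\beta$, Eq.~(\ref{L}) gives $1+D_N\ge cN^{2/\beta}$. If moreover $\beta>2$, then~(\ref{U}) applies with $q=N^{-1/\beta}$ for large $N$ and gives the matching upper bound. Thus
\be\label{ab}
\alpha=2/\beta\qquad(\beta>2).
\ee

This formula also holds for $\beta=\infty$. There~(\ref{U}) shows that the error is bounded, and we only have to check that it does not tend to zero. Single-use strategies with $M$ outcomes form a compact set. Hence, for overlapping components and weights $\lambda_r\ge1/(2M)$, they misidentify the label with a probability bounded away from zero. Rounding to the nearest unit vector shows that their MSE for the indicator vector of the label is at least some $c_0>0$. Now reveal $\bl$ and all labels but the first to an $N$-use strategy. What remains is a single-use problem, so $D_N\ge2^{1-M}c_0$.

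\subsection{Beating shot noise}

Whether $\beta>2$ can be decided without solving~(\ref{delta}). {\em We have $E_N/E_N^\perp\to1$ if and only if there are a state $\rho$ and Hermitian operators $X_1,\dots,X_M$ on $\mathsf A$ such that}
\be\label{crit}
\cC(X_j)=i[P_j,\cC(\rho)],\qquad j=1,\dots,M .
\ee
{\em In that case $D_N^\parallel=O(N^{2/3})$, and $D_N^\parallel=O(N^{1/2})$ if $\rho$ can be chosen of full rank.} In terms of Kraus operators $K_{ra}$ of $\cE_r$, the condition reads
\be
\tr X_jK_{r'a'}^\dagger K_{ra}=i(\delta_{jr}-\delta_{jr'})\tr\rho K_{r'a'}^\dagger K_{ra}.
\ee
For $X_j=0$ it says that a purification of $\rho$ gives orthogonal outputs. Taking the trace of~(\ref{crit}) shows that $\tr X_j=0$, so for mixtures of states this is the only possibility. Channels have more room.

We first prove necessity. By the triangle inequality, the minimizers in~(\ref{delta}) satisfy
\be\label{tri}
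b\big(Z_{qs}\cC(\rho_0)Z_{qs}^\dagger,\ \cC(\rho_s)\big)\le2\sqrt{J\delta(q)}\qquad\text{for all }s.
\ee
If $E_N/E_N^\perp\to1$, then $D_N=o(N)$ and $\beta>2$. Whenever $\beta>2$, the right side of~(\ref{tri}) is $o(q)$. Let $s$ be the $j$th unit vector and expand in $q$. We find that $i[P_j,\cC(\rho_0)]$ lies within $o(1)$ of the range of $\cC$ on Hermitian operators. This range is closed, so any limit point of $\rho_0$ as $q\to0$ solves~(\ref{crit}).

Conversely, assume~(\ref{crit}). Put $G=\cC(\rho)$, $G_t=Z_tGZ_t^\dagger$ and $G_*=\cC(\openone/d)$, with $d=\dim\mathsf A$. The support $\mathsf E_*$ of $G_*$ contains that of every $\cC(X)$. A vector $v\perp\mathsf E_*$ is thus annihilated by $G$ and by $[P_j,G]$, hence by $GP_j$. It follows that $G_t$ is also supported in $\mathsf E_*$. Take $p=Cq$ with $C$ large. For small $q$ and $t=qs$, the operator
\be
\rho_t=(1-p)\Big(\rho+\sum_jt_jX_j\Big)+p\,\openone/d
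\ee
is a state. We use $G'=(1-p)G+pG_*$ as the trial state in~(\ref{delta}), and compare both $Z_tG'Z_t^\dagger$ and $\cC(\rho_t)$ with $H_t=(1-p)G_t+pG_*$. Joint convexity gives $b^2(Z_tG'Z_t^\dagger,H_t)\le pq^2$. By~(\ref{crit}), $H_t-\cC(\rho_t)=O(q^2)$, while $H_t\ge cp$ on $\mathsf E_*$. For positive operators with $H\ge c'>0$ one has
\be
b(H,H')\le\|\sqrt H-\sqrt{H'}\|_2\le\|H-H'\|_2/\sqrt{c'},
\ee
as can be seen by taking matrix elements between the two eigenbases. Altogether,
\be
\delta(q)=O(pq^2+q^4/p)=O(q^3).
\ee
If $\rho$ has full rank we can take $p=0$. Then $H_t\ge c$ on $\mathsf E_*$, and $\delta(q)=O(q^4)$. With~(\ref{ab}) this proves the statement. It also shows that $\beta>2$ forces $\beta\ge3$, which is the gap between $2/3$ and $1$ in~(\ref{spectrum}).

For overlapping components these gains require coherence between uses. Suppose that each use receives a fresh probe and is measured before the next one, with arbitrary ancillas and classical feedback. Given $\bl$ and the record, the labels are independent, so their posterior variances add. The counting error is then at least $2^{1-M}c_0N$. By the decomposition leading to~(\ref{exact}), the error in the weights stays above $E_N^\perp$ by a fixed factor. Thus, for channels, collective strategies are needed even with two components, whereas for two states local measurements are asymptotically optimal~\cite{source}.

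\subsection{Shot-noise and unidentifiable mixtures}

It remains to consider $\beta=2$, where we already know that $D_N\ge cN$. Suppose that the $\cE_r$ are linearly independent. An informationally complete measurement on their Choi states then gives linearly independent distributions. Hence there is an unbiased single-use estimator of the indicator vector of the label. Summing it over the uses gives $D_N^\parallel=O(N)$, so $\alpha=1$.

If instead $\sum_ra_r\cE_r=0$ for some real $\ba\ne0$, then $\sum_ra_r=0$ and the channel $\cE_\bl$ is constant on the segments of the simplex parallel to $\ba$. The prior variance along these segments bounds $E_N$ from below for all $N$. Equation~(\ref{exact}) and the trivial bound $D_N^\parallel\le N^2$ give $\alpha=2$. This completes the proof of~(\ref{spectrum}), apart from the claim that all exponents occur.

\section{Two-component mixtures}\label{sec4}

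\subsection{Two unitaries}

For two unitaries the state of the environment is
\be
\cC(\rho)=\frac12\begin{pmatrix}1&z\\ \bar z&1\end{pmatrix},\qquad z=\tr\rho\,U_2^\dagger U_1 .
\ee
The number $z$ ranges over the polygon spanned by the eigenvalues of $U_2^\dagger U_1$, and $Z_t$ rotates it by the angle $t_1-t_2$. If the polygon contains the origin, one use identifies the label~\cite{Acin}. Otherwise the exponent depends only on the number of distinct eigenvalues.

With one eigenvalue the channels coincide and $\alpha=2$. With three or more, the polygon has an interior point, which can be rotated a little without leaving it. Then $\alpha=0$.

With two eigenvalues the polygon is a chord. After a change of global phase it is given by $\Re z=\cos\theta$, $|\Im z|\le\sin\theta$, where $0<\theta<\pi/2$. Its midpoint comes from a full-rank state, and there the rotation is tangent to the chord. Hence~(\ref{crit}) holds and $\delta(q)=O(q^4)$. On the other hand, (\ref{tri}) gives a point $z$ of the chord with $|\Re(e^{\pm iq}z)-\cos\theta|\le C\sqrt{\delta(q)}$. Averaging over the two signs yields $(1-\cos q)\cos\theta\le C\sqrt{\delta(q)}$. Thus $\alpha=1/2$.

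In particular, any two distinct unitary channels have $E_N=1/[3(N+2)]+O(N^{-3/2})$. With maximally entangled probes, the pure-state formula of Ref.~\cite{source} gives a leading term that is larger by the factor $(1-|\tr U_2^\dagger U_1|^2/d^2)^{-1}$. This factor diverges as the unitaries approach each other.

\subsection{Mixtures with a prescribed exponent}

Two distinct non-orthogonal states have $\alpha=1$. To obtain the remaining values in~(\ref{spectrum}) we use a pair of instruments. Let $\{F_a\}$ be a POVM and let $T_a=F_a^{1/2}S_aF_a^{1/2}$, with $\|S_a\|\le1$. The Kraus operators
\be
K_{1a}=\ket a\otimes\Big(\ket0\otimes S_a+\ket1\otimes\sqrt{\openone-S_a^\dagger S_a}\Big)F_a^{1/2},\qquad
K_{2a}=\ket a\otimes\ket0\otimes F_a^{1/2}
\ee
define two channels, for which
\be\label{blocks}
\cC(\rho)=\bigoplus_a\frac12\begin{pmatrix}p_a&z_a\\ \bar z_a&p_a\end{pmatrix},\qquad p_a=\tr\rho F_a,\quad z_a=\tr\rho T_a .
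\ee
Again $Z_t$ rotates every $z_a$ by $t_1-t_2$.

Fix integers $1\le l\le n$. The input consists of a ladder with levels $\ket0,\dots,\ket n$ and of a qubit with Pauli operators $\sigma_x,\sigma_z$. Writing $\pi_j=\ket j\bra j$, we choose
\be\label{ladder}
\begin{aligned}
6F_j&=\pi_{j-1}+\pi_j+\pi_{j+1},&\quad 6T_j&=\pi_j-\tfrac12\big(\ket{j-1}\bra{j+1}+\ket{j+1}\bra{j-1}\big)\quad(1\le j<n),\\
6F_n&=\pi_n,& 6T_n&=\pi_n,\\
6F_{n+1}&=\openone,& 6T_{n+1}&=\tfrac14(2+\sigma_x+i\pi_l\sigma_z),\\
6F_{n+2}&=\pi_l,& T_{n+2}&=0 .
\end{aligned}
\ee
These $F_a$ add up to at most $\openone$, and a last outcome with $T_a=0$ completes the POVM.

The blocks have different roles. Block $n+1$ can follow a rotation by $q$ only if level $l$ has a population of order $q$. The blocks $1,\dots,n-1$ then force a population of order $q^{n/l}$ on level $n$, and block $n$ cannot follow the rotation at all. Appendix~\ref{appD} makes this precise and gives
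\be\label{rational}
\delta(q)\asymp q^{2+n/l},\qquad\alpha=\frac{2l}{2l+n}.
\ee
Since $n/l$ is an arbitrary rational number not smaller than one, every rational $\alpha$ in $(0,2/3]$ occurs.

\section{Conclusions}\label{sec5}

In a mixture of known channels, the cost of not seeing the labels is the error with which they can be counted. We have expressed the minimax value of this error, for all channels and any number of uses, through two convex programs on a single use. The lower bounds hold for every strategy, with or without a causal order. They are met, up to constants, by coupling all the probes in parallel to one pointer.

For overlapping states the cost is always at least a fixed fraction of the total error. For channels it becomes negligible exactly when~(\ref{crit}) holds, and for generic small sets of unitaries in dimension three or more the counts are known to within a bounded error. The leading term of the channel Fisher information has only two growth laws~\cite{ZJ}. The excess error studied here has a dense family of them, with the gaps displayed in~(\ref{spectrum}).

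Our results fix orders of magnitude and not leading coefficients. The constants in~(\ref{main}) and~(\ref{full}) are exponential in $M$, and we do not know whether polynomial ones suffice. We have also assumed that the components are known exactly and that the ancillas are noiseless. The exponent for more than $d$ generic unitaries, and the extension to a continuum of components, are left open.

\appendix

\section{A smooth family of probes}\label{appA}

Let $G$ and $\rho_s$ solve~(\ref{delta}) for equal weights, with purifications $\xi$ and $\psi_s$. We take the purifying space of $\xi$ large enough. Uhlmann's theorem gives isometries $R_s$, not acting on $\mathsf E$, with $\|R_sV\psi_s-Z_{qs}\xi\|^2\le J\delta(q)$. Applying $\sqrt MP_r$ and writing $\xi_r=\sqrt MP_r\xi$, we obtain
\be\label{grid}
R_sV_r\psi_s=e^{iqs_r}(\xi_r+\eta_{rs}),\qquad\|\eta_{rs}\|\le\epsilon\equiv\sqrt{MJ\delta(q)} .
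\ee

\subsection{Interpolation}

The triangle with vertices $e^{-iq},1,e^{iq}$ contains a circular arc centered at the origin. Explicitly, let $\gamma=(1+\cos q)/2$ and, for $|\tau|\le q/4$, put
\be
w_{\pm1}(\tau)=\frac12\left(\frac{1-\gamma\cos\tau}{1-\cos q}\pm\frac{\gamma\sin\tau}{\sin q}\right),\qquad w_0=1-w_1-w_{-1}.
\ee
Then $\sum_mw_me^{iqm}=\gamma e^{i\tau}$. For $q\le1$ the first fraction lies in $[0.5,0.57]$ and the second in $[-0.3,0.3]$. Thus $w_m\ge1/10$. Also $|w_m'|\le C/q$, where $C$ denotes a numerical constant in this appendix.

On a qutrit with basis $\ket m$, $m=-1,0,1$, define $Q\ket m=e^{iqm}\ket m$ and
\be
g(\tau)=\sum_m\sqrt{w_m(\tau)}\ket m,\qquad
g_1(\tau)=\frac{(e^{-i\tau}Q-\gamma)g(\tau)}{\sqrt{1-\gamma^2}},\qquad g_2=\overline{g\times g_1}.
\ee
These three vectors are orthonormal. Their derivatives have norm at most $C/q$, because $1-\gamma^2\ge q^2/5$ and $\|e^{-i\tau}Q-\gamma\|\le2q$. The unitary $T(\tau)$ that maps them to $\ket0,\ket1,\ket{-1}$ satisfies
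\be\label{gadget}
Tg=\ket0,\qquad TQg=e^{i\tau}\big(\gamma\ket0+\sqrt{1-\gamma^2}\ket1\big),\qquad\|T'\|\le C/q .
\ee

Now take $M$ qutrits, with joint basis $\ket s$. For $\|t\|_\infty\le q/4$ let $w_s(t)=\prod_rw_{s_r}(t_r)$ and $T(t)=\bigotimes_rT(t_r)$, and set
\be
\Psi(t)=\sum_s\sqrt{w_s(t)}\,\ket s\psi_s,\qquad R(t)=T(t)\sum_s\ket s\bra s\otimes R_s .
\ee
By~(\ref{grid}), $R(t)V_r\Psi(t)=e^{it_r}\varphi_r(t)$, where $\varphi_r$ is the unit vector
\be
\varphi_r(t)=e^{-it_r}T(t)\sum_s\sqrt{w_s(t)}\,e^{iqs_r}\ket s(\xi_r+\eta_{rs}).
\ee
By~(\ref{gadget}), the term containing $\xi_r$ does not depend on $t$. Differentiating the other term gives $\|\partial_j\varphi_r\|\le\nu_0\equiv C\epsilon/q$.

\subsection{Removal of the bias}

The proviso in~(\ref{U}) allows us to assume $\nu_0\le1/(4M)$. Let $\ell_0=\min\{q/4,\,1/(\nu_0\sqrt N)\}$. On the cube $\|t\|_\infty\le\ell_0$ we have $\|\varphi_r(t)-\varphi_r(0)\|\le M\nu_0\ell_0\le1/16$. The phase $\theta_r(t)=\arg\langle\varphi_r(0)|\varphi_r(t)\rangle$ is therefore smooth, with $\theta_r(0)=0$ and $|\partial_j\theta_r|\le2\nu_0$.

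Put $\tilde\varphi_r=e^{-i\theta_r}\varphi_r$, so that $\|\partial_j\tilde\varphi_r\|\le3\nu_0$. The number $\langle\tilde\varphi_r|\partial_j\tilde\varphi_r\rangle$ is imaginary, whereas $\langle\varphi_r(0)|\partial_j\tilde\varphi_r\rangle$ is real. Hence
\be
|\langle\tilde\varphi_r|\partial_j\tilde\varphi_r\rangle|\le\|\tilde\varphi_r-\varphi_r(0)\|\,\|\partial_j\tilde\varphi_r\|\le9M\nu_0^2\ell_0 .
\ee
The map $\theta=(\theta_1,\dots,\theta_M)$ has Lipschitz constant at most $1/2$ in the maximum norm. By the contraction principle, for $\|u\|_\infty\le\ell_0/2$ the equation $u=t+\theta(t)$ has a unique solution $t(u)$ in our cube. This solution is smooth and its partial derivatives are bounded by $2$. With $u$ as the pointer coordinate, the output is $e^{iu_r}\tilde\varphi_r(t(u))$. This is of the form~(\ref{family}), with
\be
\ell=\ell_0/2,\qquad\nu=6M\nu_0,\qquad\nu'=18M^2\nu_0^2\ell_0 .
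\ee
By the choice of $\ell_0$, each term in~(\ref{ptr}) is at most $C_M(q^{-2}+N\nu_0^2)$, as required.

\section{Generic unitaries}\label{appB}

Condition~(\ref{indep}) says that a Gram determinant does not vanish. This determinant is real analytic on the connected manifold $U(d)^M$. It is therefore enough to find one example with $M=d\ge3$.

Taking indices modulo $d$, let $U_r\ket j=u_{rj}\ket{j+r}$, where the $u_{rj}$ are phases. Then
\be
U_r^\dagger U_{r+n}\ket j=\frac{u_{r+n,j}}{u_{r,j+n}}\,\ket{j+n}.
\ee
Different values of $n$ occupy different cyclic diagonals. So~(\ref{indep}) holds provided that $\det[u_{r+n,j}/u_{r,j+n}]_{r,j}\ne0$ for every $n\ne0$. A product of nonzero Laurent polynomials cannot vanish on the whole torus, so we need only show that each determinant is a nonzero Laurent polynomial.

A permutation $\pi$, with matrix $\Pi(r,j)=\delta_{j,\pi(r)}$, contributes a monomial in which $u_{rj}$ has exponent $\Pi(r-n,j)-\Pi(r,j-n)$. If a different permutation gives the same monomial, then $\Pi-\Pi'$ is invariant under $(r,j)\mapsto(r+n,j-n)$. Applying this to an entry where $\Pi-\Pi'=1$, we find an $r$ with $\pi(r+n)=\pi(r)-n$. When $2n\ne0$, the identity has no such $r$. When $n=d/2\ge2$, neither has the permutation given by $\pi(r)=2r$ and $\pi(r+n)=2r+1$ for $0\le r<n$. In both cases one monomial cannot cancel.

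\section{Proof of the bounds (\ref{DL})}\label{appC}

Write $\epsilon=1/(100N)$ and $\omega=\omega_N(\ba)$. By Uhlmann's theorem, the fidelity in~(\ref{kappa}) is the maximum of $\Re\langle V_\bl\psi|W|V_\bmu\psi'\rangle$ over contractions $W$ on $\mathsf E$. The partial trace $X$ of $\ket{\psi'}\bra\psi$ over the ancilla ranges over the unit ball of the trace norm. The minimax theorem then gives
\be\label{kW}
\kappa(\bl,\bmu)=\max_{\|X\|_1\le1}\ \min_{\|W\|\le1}\Re\tr X(\openone-V_\bl^\dagger WV_\bmu)=\min_{\|W\|\le1}\|\openone-V_\bl^\dagger WV_\bmu\| .
\ee
In particular, $\kappa$ is continuous and nonnegative, and it vanishes for $\bl=\bmu$. Thus $\omega>0$ unless $\ba\cdot\bl$ is constant on the simplex, a trivial case that we exclude.

\subsection{Lower bound}

Let $\bl,\bmu$ attain~(\ref{omega}) and let $W$ attain~(\ref{kW}). On a doubled environment define
\be
L=V_\bl\oplus\sqrt\epsilon\,V_\bl,\qquad L'=WV_\bmu\oplus\epsilon^{-1/2}V_\bl(\openone-V_\bl^\dagger WV_\bmu).
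\ee
Both second summands have norm at most $\sqrt\epsilon$. Since $L^\dagger L'=\openone$, the linear map $\cF(X)=\tr_{\mathsf E\oplus\mathsf E}L'XL^\dagger$ preserves the trace. Any such map is a complex affine combination of channels, so $\sum_\chi p_\chi[\cF,\dots,\cF]=1$ for every strategy.

The Cauchy--Schwarz inequality for $\Theta_\chi$ bounds $|p_\chi[\cF,\dots,\cF]|^2$ by the product of the corresponding expressions built from $L$ alone and from $L'$ alone. These are at most $p(\chi|\bl)+n_\chi$ and $p(\chi|\bmu)+n'_\chi$, for some $n_\chi,n_\chi'\ge0$ whose sums are, by~(\ref{norm}), at most $(1+\epsilon)^N-1<0.011$. It follows that
\be
\sum_\chi\sqrt{p(\chi|\bl)\,p(\chi|\bmu)}\ge1-2\sqrt{0.011}-0.011>3/4 .
\ee
Every estimate satisfies $\omega\le|a_\chi-\ba\cdot\bl|+|a_\chi-\ba\cdot\bmu|$. Multiply by $\sqrt{p(\chi|\bl)p(\chi|\bmu)}$, sum over $\chi$, and use the Cauchy--Schwarz inequality again. The larger of the two mean square errors is at least $(3\omega/8)^2>\omega^2/8$.

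\subsection{Upper bound}

Consider triples $(u,v,O)$, where $u,v$ are orthogonal vectors on $\mathsf A$ and an ancilla, with $\|u\|^2+\|v\|^2=1$, and $O$ is Hermitian on $\mathsf B$ and the ancilla. Define
\be
\zeta_r=OV_ru-V_rv,\qquad m_r=\langle V_ru|\zeta_r\rangle\in\mathbb R,\qquad e_r=\|\zeta_r\|^2 .
\ee
Direct sums of ancillas show that the set $\mathcal S$ of the resulting vectors $(m,e)\in\mathbb R^{2M}$ is convex.

A pair $\psi,\psi'$ with $\langle\psi|\psi'\rangle\ge0$ can be written as $\psi=u-v$, $\psi'=u+v$. Any $Y>0$ can be written as $(\openone+O)(\openone-O)^{-1}$. Substituting $V_r\psi=(\openone-O)V_ru+\zeta_r$, and likewise for $\psi'$, gives
\be
\begin{aligned}
\tr Y\cE_r(\psi)&=\langle\psi|\psi'\rangle+2m_r+\bra{\zeta_r}(\openone+Y)\ket{\zeta_r},\\
\tr Y^{-1}\cE_r(\psi')&=\langle\psi|\psi'\rangle-2m_r+\bra{\zeta_r}(\openone+Y^{-1})\ket{\zeta_r}.
\end{aligned}
\ee
Together with~(\ref{alberti}), this implies
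\be\label{kS}
\kappa(\bl,\bmu)\le\sup_{(m,e)\in\mathcal S}\left[(\bmu-\bl)\cdot m-\tfrac12(\bl+\bmu)\cdot e\right].
\ee

Let $w=\epsilon/\omega$. We claim that $\kappa(\bl,\bmu)\ge w\,\ba\cdot(\bmu-\bl)-\epsilon$ for all pairs. This is clear if $\ba\cdot(\bmu-\bl)\le\omega$. Otherwise, take any $x\in(0,1]$ with $x\,\ba\cdot(\bmu-\bl)>\omega$. By convexity, $\epsilon<\kappa(\bl,\bl+x(\bmu-\bl))\le x\kappa(\bl,\bmu)$, and the claim follows on letting $x$ decrease.

We combine the claim with~(\ref{kS}) and exchange the supremum over $\mathcal S$ with the minimum over $(\bl,\bmu)$. This gives a single triple such that $(\bmu-\bl)\cdot(m-w\ba)-\frac12(\bl+\bmu)\cdot e\ge-2\epsilon$ for all $\bl,\bmu$. Evaluating at the vertices of the simplex, and putting $m_0=m_1-wa_1$, we get
\be\label{me}
e_r\le2\epsilon,\qquad|m_r-wa_r-m_0|\le2\epsilon .
\ee

We now convert $m_r$ into a phase. Let $\psi_\pm=u\pm iv$ and let $R=(\openone+iO)(\openone-iO)^{-1}$, which is unitary. Since $V_r\psi_\pm=(\openone\pm iO)V_ru\mp i\zeta_r$, we have
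\be
\Delta_r\equiv RV_r\psi_--V_r\psi_+=2i(\openone-iO)^{-1}\zeta_r .
\ee
Thus $\|\Delta_r\|^2\le8\epsilon$, and $f_r\equiv\Im\langle V_r\psi_+|\Delta_r\rangle$ is within $2e_r$ of $2m_r$. By~(\ref{me}), $|f_r-2wa_r-2m_0|\le8\epsilon$.

For $t\in[1/4,3/4]$ we use the probe $\sqrt{1-t}\,\ket0\psi_++\sqrt t\,\ket1\psi_-$. After the channel we apply $R$ controlled on the extra qubit, and then the real rotation that takes $\sqrt{1-t}\,\ket0+\sqrt t\,\ket1$ to $\ket0$. The output is the unit vector
\be
\phi_r(t)=\ket0V_r\psi_++\big(t\ket0+\sqrt{t(1-t)}\,\ket1\big)\Delta_r .
\ee
It satisfies $\langle\phi_r|\phi_r'\rangle=if_r$ and $\|\phi_r'\|^2\le\frac43\|\Delta_r\|^2$. Hence $\varphi_r=e^{-itf_r}\phi_r$ obeys~(\ref{family}) with $\ell=1/4$, $\nu^2=11\epsilon$ and $\nu'=0$. By~(\ref{ptr}), the momentum estimates $\sum_if_{r_i}$ with MSE at most $40$, for any string of at most $N$ labels. Subtracting the offset and dividing by $2w$, we estimate $\sum_ia_{r_i}$ with root mean square error at most $(\sqrt{40}+8N\epsilon)/(2w)\le321N\omega$.

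Finally, $|m_r|\le\sqrt{e_r}$ and~(\ref{me}) give $|a_r+m_0/w|\le2\sqrt\epsilon/w=20\sqrt N\,\omega$. For independent labels, the standard deviation of $N^{-1}\sum_ia_{r_i}$ about $\ba\cdot\bl$ is thus at most $20\omega$. This proves the upper bound in~(\ref{DL}). Applied to a coordinate vector, the same inequality gives $\omega_N\ge1/(40\sqrt N)$.

\section{Evaluation of $\delta(q)$ for the model (\ref{ladder})}\label{appD}

We write $x_j=\tr\rho\pi_j$ for the populations and take $q$ small. Constants may depend on $n$.

For the upper bound, put the ladder in the pure state proportional to $\sum_j\varsigma^j\ket j$, with a small $\varsigma>0$ chosen so that $x_l=8q$. Then $x_n=O(q^{n/l})$, and $z_j=0$ for $1\le j<n$. For a rotation angle $|\tau|\le2q$, put the qubit in a state with $\langle\sigma_x\rangle=2\cos\tau-2$ and $\langle\sigma_z\rangle=2\sin\tau/x_l$. This gives $z_{n+1}=e^{i\tau}/12$, and no other entry of~(\ref{blocks}) depends on $\tau$. Take for $G$ the output at $\tau=0$. The rotations of $G$ are reproduced exactly in every block except block $n$, which contributes at most $q^2p_n$ to $b^2$. Hence $\delta(q)=O(q^{2+n/l})$.

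For the lower bound, let $y$ be any number with $\delta(q)/q^2<y\le1$. We use~(\ref{tri}) for the rotations by $\pm q$, with inputs $\rho_\pm$, and let $x_j,p_a,z_a$ refer to $\rho_0$. Let $O$ be an observable of norm one supported in block $a$, and let $G$ have weight $p_a$ in that block. Comparing purifications at distance $b=b(G,H)$ shows that
\be
|\tr O(G-H)|\le2b\sqrt{p_a}+b^2 .
\ee
The number $\Im z_a$ is the mean of such an observable. For $a\le n$ it vanishes for every input, because $T_a$ is Hermitian. After the rotation its modulus is $|z_a|\sin q$. Since $b\le6q\sqrt y$, we conclude that
\be
|z_a|\le C(\sqrt{yp_a}+y),\qquad a\le n .
\ee
For $a=n$ this gives $x_n\le Cy$. For $a=j<n$, positivity of $\rho_0$ gives
\be
x_j\le\sqrt{x_{j-1}x_{j+1}}+C\sqrt{y(x_{j-1}+x_j+x_{j+1})}+Cy .
\ee
Put $\tilde x_j=x_j+y$. After absorbing the term in $\sqrt{yx_j}$, we obtain $\tilde x_j\le C\sqrt{\tilde x_{j-1}\tilde x_{j+1}}$. Thus $\ln\tilde x_j+j^2\ln C$ is convex in $j$, and
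\be\label{xl}
x_l\le C'\,\tilde x_0^{\,1-l/n}\,\tilde x_n^{\,l/n}\le C''y^{l/n}.
\ee

On the other hand, $\Re z_{n+1}\ge1/24$, so $|\Im(e^{\pm iq}z_{n+1})|\ge(\sin q)/24$ for one of the two signs. The input $\rho_\pm$ produces an imaginary part of modulus at most $\tr(\rho_\pm\pi_l)/24$. Block $n+2$ shows that $\tr\rho_\pm\pi_l\le x_l+C\sqrt{\delta(q)}$. Therefore $\sin q\le x_l+C\sqrt{\delta(q)}$. We already know that $\delta(q)=O(q^3)$, so $x_l\ge q/2$. Equation~(\ref{xl}) now gives $y\ge cq^{n/l}$. Letting $y$ decrease to $\delta(q)/q^2$ proves~(\ref{rational}).

\end{document}
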